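# Rank versus Perceptronic Complexity in Matrix Completion: Lower Bounds from Sparse LPN and for Sum-of-Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

If computation is free, an $n\times n$ binary matrix of sign-rank $d$ can be completed online with $\mathcal O(dn\ln n)$ mistakes, and to constant accuracy from $\mathcal O(dn)$ samples of any distribution. Efficient algorithms instead pay for a margin quantity, such as the perceptronic complexity. We give two lower bounds on this extra cost, both for noise-free labels and improper algorithms.

First, under the sparse LPN assumption, no polynomial-time algorithm beats guessing by a constant from $\mathcal O(n)$ samples of every distribution, even at sign-rank 75. Hence no function of the rank bounds the number of samples needed per row.

Second, without any assumption, low-degree algorithms need $n(\ln n)^{\Omega(\ln d)}$ mistakes, as does any mistake bound that is valid for a sum-of-squares relaxation. This holds when $d\ge3$ and both $d$ and the degree are at most $\exp((\ln n)^{1/4})$. The bound is superpolynomial in the rank, and for fixed $d$ it is a constant fraction of the perceptronic complexity of the hard matrices. We do not prove it for all polynomial-time algorithms.

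**Keywords:** Online Learning, Matrix Completion, Sign-Rank, Computational Lower Bounds

## 1. Introduction and Related Work

In binary matrix completion a learner predicts entries of an unknown matrix $\boldsymbol U\in\{-1,1\}^{n\times n}$ from the entries it has already seen. The usual modelling assumption is that each row is a linear classifier acting on hidden features of the columns. When the features are known, a row can be learnt efficiently in two ways. The perceptron pays for the inverse squared margin. Cutting-plane methods pay only a polynomial in the dimension and the bit length of the features (Maass and Turán, 1994), which can be exponentially less.

The first guarantee survives when the features are hidden. Building on Hazan et al. (2012) and Herbster et al. (2016), Pasteris (2023) gave a polynomial-time algorithm, PCMC, that makes $\mathcal O((\tau(\boldsymbol U)+\tau(\boldsymbol U^\top))\ln n)$ mistakes. Here $\tau$ is the perceptronic complexity: the total perceptron bound of the rows under the best choice of features. In this paper we ask whether the second guarantee survives too. There is no statistical obstacle, since matrices of low sign-rank are few (Alon et al., 1985; Srebro et al., 2004).

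We give two negative answers, both on matrices built from hidden hierarchies.

- Under the sparse LPN assumption, no efficient algorithm learns matrices of sign-rank 75 from $\mathcal O(n)$ samples of an arbitrary distribution. With any constant rate of label noise, the same is true at sign-rank 2.
- Unconditionally, the perceptronic complexity of products of hierarchies is a lower bound, up to a factor depending only on the number of hierarchies, for low-degree algorithms and for sum-of-squares relaxations. This holds for depths up to $(\ln n)^{1-\epsilon}$ and degrees well above polylogarithmic. It rules out every mistake bound of the form $n\operatorname{poly}(d,\ln n)$ for these methods.

It is known that a matrix of small sign-rank can have a very small margin (Buhrman et al., 2007; Sherstov, 2008; Hatami et al., 2020). This limits margin bounds, but leaves room for other algorithms. Recent work on the sign-rank of partial matrices (Frick et al., 2026) is likewise structural. The hardness results of Hardt et al. (2014) require the algorithm to output a low-rank matrix, whereas ours allow any predictor.

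The closest results for improper algorithms are those of Awasthi et al. (2015) on online local learning, whose gap is polynomial in the number of labels, and of Barak and Moitra (2016) on tensors. We know of no published lower bound for noise-free matrices that is unbounded per row at constant rank.

We borrow several tools. Turning a learner into a distinguisher for random constraints follows Daniely et al. (2013). Reading one bit of a string given the preceding bits is the augmented indexing problem of Miltersen et al. (1998), and is also what happens in the mistake trees of Littlestone (1988). Treating a tuple of variables as one index is standard in refutation algorithms (Allen et al., 2015). Our pseudo-expectation is that of Grigoriev (2001) and Schoenebeck (2008). The new ingredient is a choice of observed entries that makes a constant-rank matrix encode a hard system of parities.

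The paper is arranged as follows. Section 2 contains definitions and Section 3 introduces the hierarchy model. Section 4 states the lower bounds, and Section 5 compares them with upper bounds. Section 6 describes the constructions. Appendix A proves the theorems in the order in which they are stated.

## 2. Definitions

We write $[k]:=\{1,\dots,k\}$, and $[\![p]\!]$ for the indicator of a predicate $p$. The entrywise product of matrices is denoted by $\circ$. For binary strings, $\beta\sqsubseteq\alpha$ means that $\beta$ is a prefix of $\alpha$.

Vectors $\boldsymbol p_i,\boldsymbol q_j$ *represent* $\boldsymbol U$ if $u_{i,j}\,\boldsymbol p_i\cdot\boldsymbol q_j>0$ for all $i,j$. The *sign-rank* of $\boldsymbol U$ is the least dimension of a representation. By Theorem 1 of Pasteris (2023), the *perceptronic complexity* is

$$\tau(\boldsymbol U)=\min\sum_{i\in[n]}\max_{j\in[n]}(\boldsymbol p_i\cdot\boldsymbol q_j)^{-2},$$

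where the minimum is over representations by unit vectors.

On each trial an *online* algorithm receives a position $(i,j)$, predicts a sign, and is then told the label $u_{i,j}$. A *batch* algorithm receives labelled positions drawn independently from a distribution, and predicts the label of a further draw. Algorithms may be randomised. An algorithm is *efficient* if it always produces its prediction in time polynomial in $n$.

Warren (1968) showed that $T\ge v$ real quadratic polynomials in $v$ variables take at most $(8eT/v)^v$ sign patterns in $\{-1,1\}^T$. So on any $T\ge2dn$ positions, the matrices of sign-rank at most $d$ have at most

$$\left(\frac{4eT}{dn}\right)^{2dn}\tag{1}$$

patterns. Their VC dimension is therefore $\mathcal O(dn)$. The Halving algorithm (Littlestone, 1988) makes at most $\log_2|\mathcal C|$ mistakes on a class $\mathcal C$, and hence $\mathcal O(dn\ln n)$ mistakes on these matrices.

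## 3. The Hierarchy Model

Think of rows as objects placed at the leaves of a binary taxonomy of depth $\ell$, and of columns as categories in that taxonomy. An entry records whether the object lies in the category. This is a case of the latent factor model of Pasteris (2023). We consider products of $K$ such relations.

Let $K\ge1$ and $\ell\ge2$. The *state* of row $i$ consists of a sign $\xi_i$ and strings $\alpha_{i,1},\dots,\alpha_{i,K}\in\{0,1\}^\ell$. The state of column $j$ consists of a sign $\zeta_j$ and non-empty binary strings $\beta_{j,1},\dots,\beta_{j,K}$ of length at most $\ell$. Let $\mathcal H_n(K,\ell)$ be the set of matrices of the form

$$u_{i,j}=\xi_i\zeta_j\prod_{k\in[K]}(-1)^{[\![\beta_{j,k}\sqsubseteq\alpha_{i,k}]\!]}.\tag{2}$$

We also allow a few exceptional entries. Let $\mathcal H_n^+(K,\ell)$ be the set of matrices $\boldsymbol U\circ\boldsymbol Z\circ\boldsymbol Z'$ with $\boldsymbol U\in\mathcal H_n(K,\ell)$. Here $\boldsymbol Z$ is a sign matrix with at most two negative entries in each row, and $\boldsymbol Z'$ is one with at most two in each column.

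**Theorem 1** *We have $|\mathcal H_n(K,\ell)|\le2^{4nK\ell}$. Every $\boldsymbol U\in\mathcal H_n(K,\ell)$ has sign-rank at most $3^K$ and satisfies*

$$\tau(\boldsymbol U),\ \tau(\boldsymbol U^\top)\le n(10\ell)^K.$$

*For $\mathcal H_n^+(K,\ell)$ the last two bounds become $25\cdot3^K$ and $324\,n(10\ell)^K$.*

Note that the bound on the sign-rank does not depend on the depth.

## 4. Lower Bounds

### 4.1. All Efficient Algorithms

A sample of $\kappa$-*sparse LPN* with noise rate $\eta$ is a uniform tuple $(a_1,\dots,a_\kappa)\in[N]^\kappa$ together with the bit

$$x_{1,a_1}+\dots+x_{\kappa,a_\kappa}+e\pmod 2.$$

The secret $\boldsymbol x\in\{0,1\}^{\kappa\times N}$ is uniform and common to all samples. Each noise bit $e$ independently equals 1 with probability $\eta$.

**Sparse LPN assumption.** *For all fixed $\kappa\ge3$ and $\eta\in(0,1/2)$, every randomised polynomial-time algorithm has advantage $o(1)$ in distinguishing $\lceil N^{(\kappa-1)/2}\rceil$ such samples from samples whose bits are uniform.*

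The assumption goes back to Alekhnovich (2003). Hardness is commonly conjectured up to $N^{\kappa/2-\epsilon}$ samples; see Feldman et al. (2015), and Daniely (2016) for the refutation form. Our version has separate variables in each position. It follows from the usual version by keeping a constant fraction of the samples.

**Theorem 2** *Assume sparse LPN and fix integers $\ell\ge2$ and $C\ge1$. For every efficient algorithm and infinitely many $n$, there are a matrix $\boldsymbol U\in\mathcal H_n^+(1,\ell)$, of sign-rank at most 75, and a set $E$ of $n\ell$ positions such that the following holds.*

*(a) If the algorithm is online, is told $E$ in advance, and receives its elements in uniformly random order, then it makes at least $(1/2-o(1))n\ell$ mistakes in expectation.*

*(b) If it is a batch algorithm with $Cn$ samples from the uniform distribution on $E$, then its expected error is at least $1/2-C/(2\ell)-o(1)$.*

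*Both statements also hold for matrices of sign-rank at most 2 whose entries are flipped independently, once each, with any fixed probability $\eta\in(0,1/2)$.*

By Equation (1), the Halving algorithm makes at most $150\,n\log_2\ell$ mistakes in the noise-free setting of part (a). In part (b), $\mathcal O(n)$ samples are statistically sufficient for any constant accuracy, whatever the value of $\ell$.

### 4.2. Low-Degree Algorithms and Sum-of-Squares

An online algorithm has *degree* $L$ if, for each sequence of positions, its expected prediction on each trial is a polynomial of degree at most $L$ in the earlier labels. The coefficients may depend on the whole sequence of positions in any way. An example is an algorithm that inspects at most $L$ earlier labels per trial, chosen adaptively and at random.

We next define the sum-of-squares relaxation of the model. Let $\mathcal V_L$ be the span of the real functions that each depend on the states of at most $L$ rows and columns in total. A *pseudo-expectation of level* $L$ is a linear map $\tilde{\mathbb E}:\mathcal V_{2L}\to\mathbb R$ such that

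$$\tilde{\mathbb E}[1]=1\qquad\text{and}\qquad\tilde{\mathbb E}[\phi^2]\ge0\ \text{ for all }\phi\in\mathcal V_L.$$

Let $\mathcal R_L$ be the set of matrices $(\tilde{\mathbb E}[u_{i,j}])_{i,j}$, with $u_{i,j}$ as in Equation (2). This convex set contains $\mathcal H_n(K,\ell)$ and is described by a semidefinite program of size $(n2^{K\ell})^{\mathcal O(L)}$. The space $\mathcal V_L$ contains every polynomial of degree $L$ in any features computed from the individual states.

A bound on an algorithm's expected mistakes is *valid for* $\mathcal R_L$ if it holds whenever the observed labels are entries of a matrix in $\mathcal R_L$. This is the kind of bound obtained by competing with the relaxation.

**Theorem 3** *Let $K,L\ge1$ and $\ell\ge2$, and suppose that $\ln n\ge12000\,K\ell\ln(L\ell^K)$. There is a set $E$ of at least $n\ell^K/4$ positions with the following properties.*

*(a) Under some distribution on $\mathcal H_n(K,\ell)$, any $L+1$ entries in $E$ are independent uniform signs. Hence every algorithm of degree $L$ makes at least $n\ell^K/8$ expected mistakes on some matrix in $\mathcal H_n(K,\ell)$.*

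*(b) Every assignment of signs to $E$ extends to a matrix in $\mathcal R_L$. Hence every mistake bound that is valid for $\mathcal R_L$ is at least $n\ell^K/8$.*

*(c) Flip each entry in $E$ of the random matrix in (a) independently with probability $1/(30\ell^{2K})$. The independence in (a) is preserved, and the result lies in $\mathcal H_n^+(K,\ell)$ with probability at least $1-52/\sqrt n$.*

Taking the depth nearly logarithmic gives a bound in terms of rank alone.

**Theorem 4** *Fix $\epsilon\in(0,1/3)$ and let $n$ be sufficiently large. Suppose that $d\ge3$ and $L\ge1$ are at most $\exp((\ln n)^\epsilon)$. Then every algorithm of degree $L$ makes at least*

$$\frac n8(\ln n)^{(1-3\epsilon)\lfloor\log_3d\rfloor}$$

*expected mistakes on some matrix of sign-rank at most $d$. There is also a hierarchy model of sign-rank at most $d$ for which every mistake bound valid for $\mathcal R_L$ is at least this large.*

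## 5. Analysing the Gap

For $\mathcal H_n(K,\ell)$, in the range of Theorem 3, the bounds compare as follows.

| Algorithm | Mistakes |
|---|---|
| Halving | at most $4nK\ell$ |
| Degree $L$, or a bound valid for $\mathcal R_L$ | at least $n\ell^K/8$ |
| PCMC | $\mathcal O(n(10\ell)^K\ln n)$ |

When relations are multiplied, their description lengths add but their inverse margins multiply. Theorem 3 says that these methods must pay the product. For fixed $K$ the lower bound is $\Omega(\tau(\boldsymbol U)+\tau(\boldsymbol U^\top))$, so they cannot improve on the guarantee of PCMC for this model by more than a factor $\mathcal O(\ln n)$.

In particular, the first level of the relaxation is already nearly as good as level $L$. A pseudo-expectation defines a semi-inner product on $\mathcal V_1$. Applying it to the vectors in Appendix A.1 shows that labels taken from $\mathcal R_1$ have margin at least $(10\ell)^{-K/2}$. A margin on the observed entries is all that the algorithm of Herbster et al. (2016) needs; see Theorem 11 of Pasteris (2023).

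Our two lower bounds have different limitations. Theorem 2 covers every efficient algorithm, but $\ell$ is a constant there, so it does not exclude a bound of $\mathcal O(dn\ln n)$. Theorem 4 does exclude such a bound, but only for restricted methods. Indeed, the distribution in Theorem 3(a) is linear over $\mathbb F_2$, so Gaussian elimination predicts it. Part (c) shows that noise can be added, at a constant factor in the rank, so that the labels no longer satisfy the linear equations. We know of no efficient algorithm for the resulting distribution, but we do not prove that none exists.

## 6. Constructions

Both constructions use the same device. Suppose that a column's string is the first $s-1$ bits of a row's string, followed by a 1. Then, apart from the signs $\xi_i$ and $\zeta_j$, their entry is the $s$-th bit of the row. We observe only entries of this kind.

The choice of observed positions must not give the strings away. We therefore let each bit be the value of a secret table at a public *address*. A row is joined to columns that share a prefix of its addresses. The observed positions are then independent of the secret.

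### 6.1. The Reduction from Sparse LPN

Let $\nu:=3\cdot2^\ell$, $\kappa:=2\nu+2$ and $n:=N^\nu$, where $\ell$ divides $N$. The rows are the elements of $[N]^\nu$. For each row $i$ we do the following.

1. Take the first $\ell$ samples whose tuples begin with $i$.
2. For $s\in[\ell]$, write the $s$-th of these tuples as $(i,a_{i,s},c_{i,s})$, where $a_{i,s}$ has length $3\cdot2^{s-1}$.
3. Draw $z$ uniformly from $[N/\ell]$, afresh for each $s$, and define the column $j(i,s):=(s,a_{i,1},\dots,a_{i,s-1},c_{i,s},z)$.
4. Label the position $(i,j(i,s))$ by $-1$ if the sample's bit is 1, and by $1$ otherwise.

We call $s$ the *type* of the column. Each address is three coordinates longer than all the earlier ones together. So the tuples $a_{i,1},\dots,a_{i,s-1},c_{i,s}$ have total length

$$3(2^{s-1}-1)+(\nu+2-3\cdot2^{s-1})=\nu-1.$$

There are therefore $n/\ell$ possible columns of each type, and $n$ in total.

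### 6.2. The Product Construction

Let $h:=K\ell$ and $D:=\ell^K$, and define

$$N:=\lfloor n^{1/(3h)}\rfloor,\qquad M:=\lfloor n/(DN^h)\rfloor,\qquad n':=DN^hM,\qquad g:=128h.$$

We use $n'$ rows and $n'$ columns. A column is a triple $(s,b,z)$ with *type* $s\in[\ell]^K$, an array $b\in[N]^{K\times\ell}$ and an index $z\in[M]$. All draws below are uniform and independent.

1. Each row $i$ draws an array of addresses $a^i\in[N]^{K\times\ell}$.
2. For each type $s$, row $i$ selects a column $j(i,s)=(s,b,z)$. It sets $b_{k,r}:=a^i_{k,r}$ whenever $r<s_k$, and draws $z$ and the rest of $b$.
3. Form the bipartite graph with edges $(i,j(i,s))$, and delete every row that lies on a cycle of length less than $g$. Let $E$ be the set of remaining edges.

Introduce a binary variable $x_i$ for each row, $x'_j$ for each column, and $w_{k,r}(a)$ for each $(k,r,a)\in[K]\times[\ell]\times[N]$. These define the states of row $i$ and column $j=(s,b,z)$ by

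$$\xi_i:=(-1)^{x_i},\qquad\alpha_{i,k}:=\big(w_{k,1}(a^i_{k,1}),\dots,w_{k,\ell}(a^i_{k,\ell})\big),$$

$$\zeta_j:=(-1)^{x'_j},\qquad\beta_{j,k}:=\big(w_{k,1}(b_{k,1}),\dots,w_{k,s_k-1}(b_{k,s_k-1}),1\big).$$

Unused rows and columns receive fixed states. For $j=j(i,s)$, Equation (2) becomes

$$u_{i,j}=(-1)^{\,x_i+x'_j+\sum_{k\in[K]}w_{k,s_k}(a^i_{k,s_k})}.\tag{3}$$

We call the $K+2$ variables in this exponent the variables of the edge. Given a set $F$ of edges, a variable is *lone* if it belongs to exactly one edge of $F$.

**Theorem 5** *Let $\Delta\ge6$ be an integer and suppose that $n\ge(D\Delta)^{800h}$. With probability at least $4/5$, we have $|E|\ge nD/4$ and every $F\subseteq E$ with $|F|\le\Delta$ has at least $|F|/g$ lone variables.*

The graph does contain small dense parts, because rows with long common prefixes share columns. Nevertheless, whenever a path passes through a row, one of its two edges reads an address that neither of its two columns has copied. These addresses supply the lone variables.

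## 7. Conclusion

We asked whether rank can replace perceptronic complexity in efficient matrix completion. Under sparse LPN, no function of the rank bounds the samples needed per row. For low-degree algorithms and sum-of-squares relaxations, the mistakes per row are superpolynomial in the rank, and the perceptronic bound is tight up to a logarithm on products of a fixed number of hierarchies. Some questions remain:

- Does the bound of Theorem 4 hold for all efficient algorithms under a standard assumption?
- Is there an efficient algorithm that makes $n(\ln n)^{\mathcal O(\ln d)}$ mistakes on every matrix of sign-rank $d$?
- What is the least sign-rank for which the noise-free part of Theorem 2 holds?

## Appendix A. Proofs

### A.1. Proof of Theorem 1

A row has $2^{1+K\ell}$ states and a column has at most $2^{1+K(\ell+1)}$. Since $2+K\le2K\ell$, the bound on $|\mathcal H_n(K,\ell)|$ follows.

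Consider one factor $(-1)^{[\![\beta\sqsubseteq\alpha]\!]}$, and read $\alpha$ as an integer. The strings with prefix $\beta$ form an interval $[\beta^-,\beta^+]$. So the factor is the sign of

$$(\alpha-\beta^-+1/2)(\alpha-\beta^+-1/2).$$

This is quadratic in $\alpha$, so the factor has sign-rank at most 3. The factor is also equal to

$$\Big(1,\,-2\sum_{\gamma\sqsubseteq\alpha}\boldsymbol e_\gamma\Big)\cdot(1,\boldsymbol e_\beta),$$

where the $\boldsymbol e_\gamma$ are orthonormal vectors indexed by non-empty strings. The squared norms of these two vectors have product $2(1+4\ell)\le10\ell$.

Now let $J_i$ be the set of columns in which row $i$ of $\boldsymbol Z$ is negative. Then $z_{i,j}$ is the sign of $\prod_{j'\in J_i}((j-j')^2-1/4)$, which has degree at most 4 in $j$. So $\boldsymbol Z$ has sign-rank at most 5. Also $z_{i,j}=(1,-2\sum_{j'\in J_i}\boldsymbol e_{j'})\cdot(1,\boldsymbol e_j)$, and here the squared norms have product at most 18. The same holds for $\boldsymbol Z'$.

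Tensor products of representations represent the entrywise product, and both dimensions and norms multiply. The signs $\xi_i,\zeta_j$ change neither. Finally, if $u_{i,j}=\boldsymbol p_i\cdot\boldsymbol q_j$ and $\|\boldsymbol p_i\|^2\|\boldsymbol q_j\|^2\le B$ for all $i,j$, then normalising the vectors gives $\tau(\boldsymbol U),\tau(\boldsymbol U^\top)\le nB$. ■

### A.2. Proof of Theorem 2

We first prove two lemmas that serve both constructions. A *typed random graph* has $n'\le n$ rows and $D$ types, with $n'/D$ columns of each type. Independently of the other rows, each row $i$ selects one column $j(i,s)$ of each type $s$. We require that:

- each $j(i,s)$ is uniform on the columns of type $s$;
- given the other columns selected by row $i$, each value of $j(i,s)$ has probability at most $n^{-1/2}$.

We name an edge by its pair $(i,s)$. If a set of $f$ edges touches $m$ rows and $m'$ columns and has $\pi$ components, its *cycle rank* is $c:=f-m-m'+\pi$.

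**Lemma 6** *In a typed random graph, the expected number of sets of $f$ edges with $\pi$ components and cycle rank $c$ is at most*

$$n^\pi(15D^2)^f(f/\sqrt n)^c.$$

**Proof** Fix the number $m\le f$ of rows. This determines $m'$, and $f-m'=m-\pi+c$. There are at most $(n')^m/m!$ choices of rows, and then at most $\binom{mD}{f}\le(eD)^f$ choices of edges. We next partition the edges into $m'$ classes, which specify the edges that share a column. By choosing one representative per class, we see that there are at most $2^ff^{f-m'}$ partitions.

Fix a partition that can occur and that gives $\pi$ components. Order the rows so that each row, other than the first of its component, shares a class with an earlier row. Call an edge *old* if its class contains an edge of an earlier row. Edges of the same row have different columns, so there are exactly $f-m'$ old edges. They lie in exactly $m-\pi$ rows.

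Given the earlier rows, each old edge must select one prescribed column. For a row with $o\ge1$ old edges this has probability at most $(D/n')n^{-(o-1)/2}$. The partition therefore occurs with probability at most $(D/n')^{m-\pi}n^{-c/2}$.

The product of these bounds is at most

$$n^\pi(2eD^2)^f\,\frac{f^m}{m!}\,(f/\sqrt n)^c.$$

Summing over $m$ and using $2e^2<15$ gives the result. ■

**Lemma 7** *Mark each edge of a typed random graph independently with probability $1/(30D^2)$. With probability at least $1-26/\sqrt n$, the marked edges can be split into a set with at most two in each row and a set with at most two in each column.*

**Proof** By Lemma 6, the expected number of connected marked sets of cycle rank 3 is at most

$$n^{-1/2}\sum_{f\ge1}f^32^{-f}=26/\sqrt n.$$

Suppose that there are none. A connected simple bipartite graph of minimum degree 3 or more has at least six vertices, and so has cycle rank at least 4. Deleting edges on cycles would reduce this to exactly 3. Hence every non-empty marked subgraph has a vertex of degree at most 2. Repeatedly remove such a vertex and assign its remaining edges to it. The edges assigned to rows and the edges assigned to columns form the required split. ■

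Now run the reduction of Section 6.1 on $\lceil N^{\nu+1/2}\rceil$ samples with noise rate $\eta:=1/(30\ell^2)$. The number of samples beginning with a given row is binomial with mean at least $\sqrt N$. By a Chernoff bound and a union bound, every row has at least $\ell$ samples with probability $1-o(1)$. We condition on this event. Which samples are selected depends only on their first $\nu$ coordinates, so their other coordinates and their noise bits keep their distribution.

Let $E$ be the set of positions $(i,j(i,s))$. This is a typed random graph with $D=\ell$ and $n'=n$. Indeed, each column is uniform within its type. Also $c_{i,s}$ has length at least $\nu/2$ and is independent of the other columns of row $i$.

Suppose that the bits come from sparse LPN. For a part $a$ of a tuple, let $x(a)$ be the sum modulo 2 of the secret bits that it indexes. Give row $i$ the state

$$\xi_i:=(-1)^{x(i)},\qquad\alpha_i:=(x(a_{i,1}),\dots,x(a_{i,\ell})),$$

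and give the column $j=(s,a_1,\dots,a_{s-1},c,z)$ the state

$$\zeta_j:=(-1)^{x(c)},\qquad\beta_j:=(x(a_1),\dots,x(a_{s-1}),1).$$

At position $(i,j(i,s))$, Equation (2) gives $(-1)^{x(i)+x(a_{i,s})+x(c_{i,s})}$. This is the label before noise. Apply Lemma 7 with the noisy edges marked. With probability $1-o(1)$, the actual labels on $E$ are entries of a matrix in $\mathcal H_n^+(1,\ell)$.

For (a), the distinguisher runs the algorithm on $E$ in random order, and accepts with probability equal to the fraction of mistakes. On uniform bits it accepts with probability exactly $1/2$. By the assumption, the expected fraction of mistakes on LPN bits is at least $1/2-o(1)$.

For (b), the distinguisher draws $Cn$ training positions and one test position from $E$, and accepts if the prediction is wrong. The test position lies outside the training set with probability at least $1-C/\ell$. So on uniform bits it accepts with probability at least $1/2-C/(2\ell)$. The same holds on LPN bits up to $o(1)$.

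In both cases, discarding the unrealisable outcomes changes the average by $o(1)$. Some realisable pair $(\boldsymbol U,E)$ is at least as bad as the average.

For the last statement, use the given noise rate $\eta$ and do not apply Lemma 7. Write $\alpha_i(r)$ and $\beta_j(r)$ for the $r$-th bits. For a column $j$ of type $s$ define

$$p_i:=\sum_{r\le\ell}2^{-r}(-1)^{\alpha_i(r)},\qquad q_j:=\sum_{r<s}2^{-r}(-1)^{\beta_j(r)}.$$

The matrix with entries $\xi_i\zeta_j(p_i-q_j)$ has rank at most 2. It has no zero entry, because $2^\ell p_i$ is odd and $2^\ell q_j$ is even. When $j=j(i,s)$, the first $s-1$ terms of $p_i-q_j$ cancel and the $s$-th outweighs the rest. So its sign on $E$ is the label before noise. We finish as above, fixing $E$ and the secret and averaging over the noise. ■

### A.3. Proof of Theorem 3

Let $\Delta:=1536h^2L$. Since $2\le h\le D$, we have $D\Delta\le(DL)^{14}$. The hypothesis therefore gives $n\ge(D\Delta)^{800h}$, so Theorem 5 applies.

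Before rows are deleted, the construction is a typed random graph (see Appendix A.5). By Markov's inequality, with probability at least $1/2$ over the graph, the conclusion of Lemma 7 fails with conditional probability at most $52/\sqrt n$. Fix an outcome for which this and the conclusion of Theorem 5 both hold.

For $F\subseteq E$, let $\partial F$ be the set of variables that belong to an odd number of edges of $F$. Then $\partial(F\triangle F')=\partial F\triangle\partial F'$, and

$$|F|\le\Delta\quad\Longrightarrow\quad|F|\le g\,|\partial F|.\tag{4}$$

**Part (a).** Choose all the variables uniformly. By (4), the exponents in Equation (3) of any $\Delta$ edges are linearly independent over $\mathbb F_2$. Their entries are therefore independent uniform signs, and $\Delta\ge L+1$.

Present $E$ in any fixed order. Each label is uncorrelated with every polynomial of degree at most $L$ in the earlier labels. So an algorithm of degree $L$ errs with probability exactly $1/2$ on each trial, and some matrix attains the average $|E|/2$.

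**Part (b).** Fix signs $y_e$ for $e\in E$. For a set $S$ of variables, let $\chi_S$ be $-1$ raised to their sum. Define a linear functional on functions of the variables by

$$\tilde{\mathbb E}[\chi_S]:=\prod_{e\in F}y_e\quad\text{if }S=\partial F\text{ for some }F\text{ with }|F|\le\Delta/3,$$

and $\tilde{\mathbb E}[\chi_S]:=0$ otherwise. Applying (4) to $F\triangle F'$ shows that $F$ is unique, so this is well defined. We have $\tilde{\mathbb E}[1]=1$, and Equation (3) gives $\tilde{\mathbb E}[u_e]=y_e$ for all $e\in E$.

Each state depends on at most $2h$ variables. So any $\phi\in\mathcal V_L$ can be written as $\sum_{|S|\le2hL}\phi_S\chi_S$. For sets of size at most $2hL$, write $S\sim S'$ if $S\triangle S'=\partial F$ for some $F$ with $|F|\le\Delta/3$.

Suppose that $F$ witnesses $S\sim S_0$ and $F'$ witnesses $S'\sim S_0$. By (4),

$$|F\triangle F'|\le g\,|S\triangle S'|\le4ghL=\Delta/3,$$

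so $F\triangle F'$ witnesses $S\sim S'$. Hence $\sim$ is an equivalence relation.

Choose a representative $S_0$ of each class, and let $\sigma_S:=\tilde{\mathbb E}[\chi_{S\triangle S_0}]$ for $S$ in that class. The preceding paragraph shows that $\tilde{\mathbb E}[\chi_S\chi_{S'}]=\sigma_S\sigma_{S'}$ within a class. Between different classes it is zero. Therefore

$$\tilde{\mathbb E}[\phi^2]=\sum_{\text{classes }Q}\Big(\sum_{S\in Q}\sigma_S\phi_S\Big)^2\ge0.$$

So $\tilde{\mathbb E}$ induces a pseudo-expectation of level $L$ whose matrix extends $y$. A bound valid for $\mathcal R_L$ thus holds for every labelling of $E$. On uniform labels every algorithm makes $|E|/2$ expected mistakes.

**Part (c).** Independent uniform signs remain so after independent flips. The second claim follows from our choice of graph. ■

### A.4. Proof of Theorem 4

Let $K:=\lfloor\log_3d\rfloor$ and $\ell:=\lceil(\ln n)^{1-3\epsilon}\rceil$. Both $K$ and $\ln L$ are at most $(\ln n)^\epsilon$, so

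$$K\ell\ln(L\ell^K)\le2(\ln n)^{1-\epsilon}(1+\ln\ell)=o(\ln n).$$

Theorem 3 therefore applies for large $n$. By Theorem 1, all matrices in $\mathcal H_n(K,\ell)$ have sign-rank at most $3^K\le d$. ■

### A.5. Proof of Theorem 5

The hypothesis gives

$$N\ge(D\Delta)^{266},\qquad N^{3h}\le n\le N^{4h},\qquad M\ge\sqrt n,\qquad n/2\le n'\le n.$$

Each selected column is uniform within its type and has a fresh index $z\in[M]$. So before the deletion step we have a typed random graph. We also note that $30D^2\le(D\Delta)^2$.

**Lemma 8** *With probability at least $9/10$ we have $|E|\ge nD/4$.*

**Proof** A cycle with $f$ edges has $f/2$ rows, one component and cycle rank 1. By Lemma 6 and the inequality $f^2/2\le2^f$, the expected number of deleted rows is at most

$$\sqrt n\sum_{f<g}(30D^2)^f\le\sqrt n\,(D\Delta)^{256h}\le n^{5/6}.$$

By Markov's inequality, with probability at least $9/10$ at most $10n^{5/6}\le n/4$ rows are deleted. Each remaining row has $D$ edges. ■

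Fix a set $F$ of pairs $(i,s)$ with $|F|=f\le\Delta$. Suppose that row $i$ has exactly two edges in $F$, of types $s$ and $s'$. Let $k$ be the least index with $s_k\ne s'_k$, and let $r:=\max\{s_k,s'_k\}$. We call $a^i_{k,r}$ the *private address* of the row, and $w_{k,r}(a^i_{k,r})$ its *private variable*.

The private variable belongs to exactly one of the row's two edges. Neither of the two columns copies the private address, because $r\ge s_k$ and $r\ge s'_k$. So, given the columns selected by $F$ and all non-private addresses, the private addresses are independent and uniform on $[N]$.

Reveal the private addresses in the order of their rows. Call one a *repeat* if it equals an already revealed address, private or not, of another row of $F$ at the same coordinate $(k,r)$. Let $\rho$ be the number of repeats and let $\theta:=\Delta/N$. Each private address is a repeat with conditional probability at most $\theta$. Hence for every $v\ge0$,

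$$\Pr[\rho\ge v\mid\text{the columns selected by }F]\le2^f\theta^v.\tag{5}$$

Call a non-empty set $F$ *bad* if $f\le\Delta$, it has no cycle of length less than $g$, and it has fewer than $f/g$ lone variables.

**Lemma 9** *A bad set with $\pi$ components and cycle rank $c$ satisfies $\pi\le2f/g$ and $c+\rho\ge f/8$.*

**Proof** Let $\Lambda$ be the number of lone variables. A component that is a tree has a leaf, whose row or column variable is lone. Every other component has at least $g$ edges. So $\pi\le\Lambda+f/g\le2f/g$.

Let $F$ touch $m$ rows and $m'$ columns. Let $m_1$ and $m_2$ count the rows of degree 1 and 2, and let $m'_1$ count the columns of degree 1.

For each coordinate $(k,r)$, group the rows of $F$ by their address at that coordinate. A private variable is lone unless its address lies in a group of at least two rows. If such a group contains $v\ge1$ private addresses, then at least $\max\{1,v-1\}\ge v/2$ of them are repeats. So at most $2\rho$ rows have a private variable that is not lone, and

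$$\Lambda\ge m_1+m'_1+\max\{0,m_2-2\rho\}.$$

Counting edges gives $3m\le f+2m_1+m_2$ and $2m'\le f+m'_1$. Therefore

$$c\ge f-m-m'\ge\frac f6-\frac{2m_1+m_2}3-\frac{m'_1}2\ge\frac f6-\frac{2\Lambda}3-\frac{2\rho}3.$$

Since $\Lambda\le f/16$, we obtain $c+\rho\ge f/8$. ■

We now count bad sets with given $f$, $\pi$ and $c$. By Lemma 9 we may assume that $\pi\le2f/g$, which gives $n^\pi\le N^{8hf/g}=N^{f/16}$. We also have $f/\sqrt n\le\theta$. Combine Lemma 6 with Equation (5) for $v:=\max\{0,f/8-c\}$. The expected number of such bad sets is then at most

$$N^{f/16}(15D^2)^f\,\theta^c\cdot2^f\theta^v\le\big(30D^2\Delta^{1/8}N^{-1/16}\big)^f\le(D\Delta)^{-13f}.$$

For each $f$ there are at most $f^2$ pairs $(\pi,c)$. As $D\Delta\ge12$, the probability that a bad set exists is at most

$$\sum_{f\ge1}f^2\,12^{-13f}<1/10.$$

The set $E$ has no cycle of length less than $g$. So if there is no bad set, every $F\subseteq E$ with $|F|\le\Delta$ has at least $|F|/g$ lone variables. Together with Lemma 8 this proves the theorem. ■
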